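# A Short Proof of Identifiability for Additive Decoders via Rank-One Hessians

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the main theorem of Lachapelle, Mahajan, Mitliagkas and Lacoste-Julien: when the ground-truth decoder is additive and sufficiently nonlinear, any additive decoder that reconstructs the data exactly is locally disentangled. We prove it under the original hypotheses using only continuity, the chain rule and elementary linear algebra. The idea is to project the observations onto a direction along which the decoder is, to second order, the square of a linear form. Such a square is additive only if the form involves a single block. We also derive global disentanglement and Cartesian-product extrapolation. The published versions of these two consequences need amendments, which we justify with counterexamples.

## 1 Introduction

An autoencoder can reconstruct its data perfectly while mixing the factors that generated them. Identifiability theory asks which restrictions on the model prevent this. Lachapelle et al. [1] gave an answer motivated by object-centric representation learning: let the decoder be a sum of functions, each reading its own block of latent variables. Their guarantee allows dependent factors, blocks of unequal sizes and almost arbitrary supports. We show that this generality is compatible with a very short proof.

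### 1.1 Contributions

Our first contribution is a new proof of the main identifiability result of [1], at full strength (Theorem 1). The whole argument is in Appendix A.1. It has three short steps and calls on no auxiliary lemma.

Our second contribution concerns the consequences of that result, and is not needed for its proof. We prove global disentanglement (Theorem 2) and extrapolation (Corollary 3) for supports that are connected by piecewise $C^1$ paths. The statements in [1] ask only for continuous paths, and we show that they are false in that form. We also correct the claim that the block-wise maps are always diffeomorphisms.

**Notation.** We fix a partition $\mathcal B$ of $[d_z]=\{1,\dots,d_z\}$ into *blocks*. For a block $B$, we write $z_B$ for the corresponding subvector of $z$, and $E_B\subseteq\mathbb R^{d_z}$ for the space of vectors that vanish outside $B$. For a set $S\subseteq\mathbb R^{d_z}$, let $S_B=\{z_B\mid z\in S\}$. Jacobians and Hessians are written $D$ and $D^2$, with subscripts for partial derivatives. As in [1], a map on an arbitrary subset of a Euclidean space is $C^k$ if it has a $C^k$ extension to an open set. A $C^k$-diffeomorphism is a $C^k$ bijection with a $C^k$ inverse.

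## 2 Background & Literature review

**The original proof.** The argument of [1] adapts a technique of Hyvärinen et al. [2]. It expands the cross-block second derivatives of the reconstruction identity in coordinates and sorts the coefficients into three families, all of which vanish by a rank condition. A permutation is then extracted from the determinant of the Jacobian and shown, by contradiction, to respect the blocks. Invariance of domain is used to justify differentiating on the learned support.

**Later generalizations.** Brady et al. [3] allow interactions of bounded order between blocks. Matthes et al. [4] simplify and extend that theory, and theirs is the most economical earlier treatment we know. Both argue that a ground-truth block shared between two learned blocks would split into independent parts, contradicting an irreducibility hypothesis. To obtain Theorem 1 from [4], one must prove the general theorem, verify its separability and irreducibility hypotheses, and pass from open to regularly closed supports. Our proof needs neither notion and never splits a block. In exchange, it does not reach the weaker rank conditions or higher-order interactions of [3, 4].

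**Hessian methods.** Our ingredients have precedents. Diagonal Hessians were used for linear source separation by Lin [5] and Theis [6]. Fornasier et al. [7] identify the weights of shallow networks from the rank-one matrices in a span of Hessians. That the Hessian at a critical point transforms as a quadratic form is a basic fact of Morse theory [8, §2]. Our observation is that sufficient nonlinearity supplies both a critical point and a rank-one Hessian, wherever we want them. The preliminary continuity arguments and the outline of the proof of Theorem 2 follow [1].

## 3 Additive decoders for disentanglement & extrapolation

The setting and definitions are those of [1].

**Assumption 1 (Data-generating process).** The *ground-truth decoder* $f:\mathcal Z^{\rm test}\to\mathbb R^{d_x}$ is a $C^2$-diffeomorphism from an open set $\mathcal Z^{\rm test}\subseteq\mathbb R^{d_z}$ onto its image. Training observations are $x=f(z)$, where the law of $z$ has support $\mathcal Z\subseteq\mathcal Z^{\rm test}$. The set $\mathcal Z$ is *regularly closed*: it is the closure of its interior.

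**Objective.** An encoder $\hat g:\mathbb R^{d_x}\to\mathbb R^{d_z}$ and a decoder $\hat f:\mathbb R^{d_z}\to\mathbb R^{d_x}$ are trained to minimize $\mathbb E\|x-\hat f(\hat g(x))\|^2$. The learned support is $\hat{\mathcal Z}:=\hat g(f(\mathcal Z))$. When $f(\mathcal Z)=\hat f(\hat{\mathcal Z})$, the two representations are related by
$$v:=f^{-1}\circ\hat f:\hat{\mathcal Z}\to\mathcal Z .$$

**Definition 1 (Additivity).** A map $f$ is *additive* if $f(z)=\sum_{B\in\mathcal B}f^{(B)}(z_B)$ on its domain, for some *block decoders* $f^{(B)}$.

On an open domain, $f^{(B)}$ is locally obtained from $f$ by freezing the other blocks and subtracting a constant. So if $f$ is $C^2$, its block decoders are $C^2$, and $D^2_{i,i'}f=0$ whenever $i$ and $i'$ lie in different blocks.

### 3.1 Identifiability analysis

A permutation $\pi$ of $[d_z]$ *respects* $\mathcal B$ if it sends every block onto a block.

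**Definition 2 (Disentanglement).** Suppose that $f(\mathcal Z)=\hat f(\hat{\mathcal Z})$ and that $v$ is a diffeomorphism.

- The decoder $\hat f$ is *$\mathcal B$-disentangled* if, for some $\pi$ respecting $\mathcal B$, each $v_{\pi(B)}(\hat z)$ is a function of $\hat z_B$ alone.
- It is *locally $\mathcal B$-disentangled* if, for every $\hat z\in\hat{\mathcal Z}$, there is a $\pi$ respecting $\mathcal B$ such that each $Dv_{\pi(B)}(\hat z)$ vanishes outside the columns $B$.

**Theorem 1 (Local disentanglement; [1, Theorem 1]).** *Under Assumption 1, let $\hat f$ be a $C^2$-diffeomorphism onto its image and let $\hat g$ be continuous. Assume that $f$ and $\hat f$ are additive and that $f$ satisfies Assumption 2 below. If $\mathbb E\|x-\hat f(\hat g(x))\|^2=0$, then $\hat f$ is locally $\mathcal B$-disentangled.*

The proof is in Appendix A.1. It differs from that of [1] in three ways.

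1. We differentiate one scalar function at a critical point. The second derivatives of the change of variables drop out, and a single rank-one matrix replaces the three families of coefficients.
2. We differentiate only on $\mathcal Z$. Nothing has to be known about the topology of $\hat{\mathcal Z}$, so invariance of domain is not needed.
3. We match whole blocks by counting dimensions. This removes the determinant expansion and the argument that the resulting permutation respects $\mathcal B$.

**Sufficient nonlinearity.** It remains to state the rank condition.

**Assumption 2 (Sufficient nonlinearity).** At every $z\in\mathcal Z$, the following matrix has linearly independent columns:
$$W(z):=\Big[\,[D_if^{(B)}(z_B)]_{i\in B}\ \ [D^2_{i,i'}f^{(B)}(z_B)]_{i,i'\in B,\ i'\le i}\,\Big]_{B\in\mathcal B}.$$

We use it in dual form: the map $\lambda\mapsto\lambda^\top W(z)$ is onto. In other words, by choosing $\lambda\in\mathbb R^{d_x}$ we can give $\lambda^\top f$ any gradient and any symmetric block-diagonal Hessian at $z$.

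**Example 1 (The proof in miniature).** Take $f(z)=(z_1,z_1^2,z_2,z_2^2)$ with singleton blocks, and fix $p\in\mathbb R$. Up to a constant, $(z_1-p)^2$ is a linear combination of the coordinates of $f$. If $\hat f=f\circ v$ is additive, then so is $(v_1-p)^2$. At a point where $v_1=p$, its mixed derivative is $2\,D_1v_1\,D_2v_1$. Hence one of these two partial derivatives vanishes there.

#### 3.1.1 From local to global disentanglement

**Theorem 2 (Global disentanglement).** *In addition to the hypotheses of Theorem 1, assume that all $f^{(B)}$ and $\hat f^{(B)}$ are injective, and that any two points of $\mathcal Z$ are joined by a piecewise $C^1$ path in $\mathcal Z$. Then $\hat f$ is $\mathcal B$-disentangled. More precisely, there are a permutation $\pi$ respecting $\mathcal B$, bijections $\bar v_{\pi(B)}:\hat{\mathcal Z}_B\to\mathcal Z_{\pi(B)}$ and constants $c^{(B)}$ with sum zero such that, for all $\hat z\in\hat{\mathcal Z}$,*
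$$v_{\pi(B)}(\hat z)=\bar v_{\pi(B)}(\hat z_B),\qquad \hat f^{(B)}(\hat z_B)=f^{(\pi(B))}\big(\bar v_{\pi(B)}(\hat z_B)\big)+c^{(B)}.\tag{1}$$
*If the restrictions $f^{(B)}|_{\mathcal Z_B}$ and $\hat f^{(B)}|_{\hat{\mathcal Z}_B}$ have continuous inverses, as they do when $\mathcal Z$ is bounded, then the maps $\bar v_{\pi(B)}$ are $C^2$-diffeomorphisms.*

The proof is in Appendix A.2.

**About the two amendments.** Theorem 2 of [1] assumes only that $\mathcal Z$ is path-connected, but its proof integrates along a $C^1$ path, which need not exist. It also asserts that the $\bar v_{\pi(B)}$ are diffeomorphisms without the continuity proviso. Appendix A.3 shows that neither amendment can simply be dropped. Theorem 1 is unaffected.

### 3.2 Cartesian-product extrapolation

Let $\mathrm{CPE}(S):=\prod_{B\in\mathcal B}S_B$ be the *Cartesian-product extension* of $S$. The second identity in (1) involves $\hat z_B$ only, so it holds on all of $\mathrm{CPE}(\hat{\mathcal Z})$. Summing it over $B$ proves the following.

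**Corollary 3 (Extrapolation).** *Under the hypotheses of the first part of Theorem 2,*
$$\hat f(\hat z)=\sum_{B\in\mathcal B}f^{(\pi(B))}\big(\bar v_{\pi(B)}(\hat z_B)\big)\quad\text{for all }\hat z\in\mathrm{CPE}(\hat{\mathcal Z}).$$
*In particular, if $\mathrm{CPE}(\mathcal Z)\subseteq\mathcal Z^{\rm test}$, then $\hat f(\mathrm{CPE}(\hat{\mathcal Z}))\subseteq f(\mathcal Z^{\rm test})$.*

## 4 Conclusion

Local identifiability of additive decoders comes down to one fact: the square of a linear form is additive only if the form involves a single block. Sufficient nonlinearity makes the square of every single-block form visible in the observations, to second order. The passage to global statements is more delicate, and depends on the regularity of paths in the support. A natural next question is whether scalar projections can also simplify the analysis of decoders whose blocks interact.

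## Appendix A. Identifiability and Extrapolation Analysis

### A.1 Proof of Theorem 1

**Step 1 - The change of variables.** The function $\|f-\hat f\circ\hat g\circ f\|^2$ is continuous and has mean zero, so it vanishes on the support $\mathcal Z$. Thus $u:=\hat g\circ f|_{\mathcal Z}$ satisfies $f=\hat f\circ u$ on $\mathcal Z$. It follows that $f(\mathcal Z)=\hat f(\hat{\mathcal Z})$, and that $u=\hat f^{-1}\circ f$ and $v=f^{-1}\circ\hat f$ are mutually inverse $C^2$ maps between $\mathcal Z$ and $\hat{\mathcal Z}$.

Take any $C^2$ extensions of $u$ and $v$. The identities $f=\hat f\circ u$ and $v\circ u=\mathrm{id}$ can be differentiated twice on the interior of $\mathcal Z$. By continuity, the resulting identities hold on its closure, which is $\mathcal Z$. Fix $\hat z=u(z)\in\hat{\mathcal Z}$. Then
$$A:=Dv(\hat z)=Du(z)^{-1}.$$

**Step 2 - A rank-one Hessian.** Let $B\in\mathcal B$ and $a\in E_B$. For $\lambda\in\mathbb R^{d_x}$, the entries of $\lambda^\top W(z)$ are the first derivatives and the within-block second derivatives of $h:=\lambda^\top f$ at $z$. By Assumption 2, they can be prescribed freely. The cross-block second derivatives of $h$ vanish, as do the cross-block entries of $aa^\top$. So we can choose $\lambda$ with
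$$Dh(z)=0,\qquad D^2h(z)=aa^\top .$$
Put $\hat h:=\lambda^\top\hat f$. The chain rule for $h=\hat h\circ u$ gives
$$0=D\hat h(\hat z)\,A^{-1},\qquad aa^\top=A^{-\top}D^2\hat h(\hat z)\,A^{-1}+\sum_kD_k\hat h(\hat z)\,D^2u_k(z).$$
By the first equation the last sum is zero. Hence
$$D^2\hat h(\hat z)=bb^\top,\qquad\text{where } b:=A^\top a .$$
Since $\hat h$ is additive, $b_jb_{j'}=0$ whenever $j$ and $j'$ lie in different blocks. That is, $A^\top a\in\bigcup_{J\in\mathcal B}E_J$.

**Step 3 - Matching the blocks.** By Step 2, the subspace $A^\top E_B$ is contained in $\bigcup_JE_J$. A sum of nonzero vectors from two different $E_J$ lies outside this union, so $A^\top E_B\subseteq E_{\sigma(B)}$ for a single block $\sigma(B)$.

Since $A^\top$ is onto, $\sigma:\mathcal B\to\mathcal B$ is onto, hence bijective. Since $A^\top$ is injective, $|B|\le|\sigma(B)|$, and summing over $B$ forces equality. Let $\pi$ be a permutation of $[d_z]$ sending each $\sigma(B)$ onto $B$. It respects $\mathcal B$. For every block $J=\sigma(B)$, the rows of $A$ indexed by $\pi(J)=B$ lie in $A^\top E_B\subseteq E_J$, so they vanish outside the columns $J$. ∎

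**Remark (A $C^1$ learned decoder suffices).** Suppose that $\hat f$ is only a $C^1$-diffeomorphism onto its image. Step 1 then holds with one derivative. If $z$ is interior to $\mathcal Z$, then $\hat z$ is interior to $\hat{\mathcal Z}$ by the inverse function theorem. Taylor's formula for $h$ gives
$$\hat h(\hat z+s)=h(v(\hat z+s))=h(z)+\tfrac12(b^\top s)^2+o(\|s\|^2).$$
For standard basis vectors $e_j,e_{j'}$ in different blocks, additivity yields
$$0=\hat h(\hat z+te_j+te_{j'})-\hat h(\hat z+te_j)-\hat h(\hat z+te_{j'})+\hat h(\hat z)=t^2b_jb_{j'}+o(t^2).$$
So $b_jb_{j'}=0$. This extends to all $z\in\mathcal Z$ because $b=Du(z)^{-\top}a$ is continuous in $z$. Step 3 is unchanged.

### A.2 Proof of Theorem 2

We keep the notation of Appendix A.1.

**Step 1 - The matching is constant.** The matrix $A=Du(z)^{-1}$ has a nonzero entry in the rows $B$ and columns $\sigma(B)$, and this entry stays nonzero near $z$. So $\sigma$ is locally constant on the connected set $\mathcal Z$, and a single $\pi$ works everywhere.

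**Step 2 - Comparing block decoders.** Define
$$c^{(B)}(z):=\hat f^{(B)}(u_B(z))-f^{(\pi(B))}(z_{\pi(B)}).$$
These functions sum to zero on $\mathcal Z$. So do their Jacobians, because $\mathcal Z$ is regularly closed. Since $Du=A^{-1}$, the Jacobian $Du_B$ vanishes outside the columns $\pi(B)$, and therefore so does $Dc^{(B)}$. These sets of columns are disjoint, so each $Dc^{(B)}$ is zero on $\mathcal Z$. Integrating along piecewise $C^1$ paths shows that $c^{(B)}$ is constant on $\mathcal Z$. Hence
$$\hat f^{(B)}(\hat z_B)=f^{(\pi(B))}(v_{\pi(B)}(\hat z))+c^{(B)}\quad\text{for all }\hat z\in\hat{\mathcal Z}.$$

**Step 3 - The block-wise maps.** Both block decoders are injective, so $\hat z_B$ and $v_{\pi(B)}(\hat z)$ determine each other. As $v$ is onto $\mathcal Z$, the map
$$\bar v_{\pi(B)}:=(f^{(\pi(B))})^{-1}\circ(\hat f^{(B)}-c^{(B)})$$
is a bijection from $\hat{\mathcal Z}_B$ to $\mathcal Z_{\pi(B)}$ satisfying (1).

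For the last claim we use a standard fact.

> **(E)** If $\psi$ is $C^2$ near a set $S$, its Jacobian is injective on $S$, and $\psi|_S$ has a continuous inverse, then this inverse is $C^2$.

Indeed, the inverse function theorem gives a $C^2$ left inverse of $\psi$ near each $s\in S$. By continuity of $(\psi|_S)^{-1}$, the two agree on $\psi(S)$ near $\psi(s)$. A partition of unity glues these local extensions.

The Jacobians of the block decoders are injective, since their columns are columns of $Df$ or $D\hat f$. Under the continuity proviso, (E) therefore shows that $\bar v_{\pi(B)}$ and its inverse are $C^2$. If $\mathcal Z$ is bounded, then $\mathcal Z_B$ and $\hat{\mathcal Z}_B$ are compact, and the proviso holds. ∎

### A.3 Why the amendments in Theorem 2 are needed

The examples have two blocks, $z=(y,y')$. Let $P(y)$ list all monomials of degree one and two in $y$. Put
$$F(y,y'):=(P(y),P(y'),0),$$
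and let $G$ be the linear left inverse of $F$ that reads off the monomials of degree one. Let $\tau\approx6.28$ be the period of the cosine, and define the local diffeomorphism
$$\rho(y):=(e^{y_1}\cos y_2,\ e^{y_1}\sin y_2,\ y_3,\ y_4,\dots).$$
Linear combinations of the entries of $P$ realize every gradient and Hessian at any given point. The same is then true of $P\circ\rho$. So every ground-truth decoder below satisfies Assumption 2.

**Example 2 (Continuous paths are not enough).** The construction is modelled on Whitney's function that is not constant on an arc of critical points [9]. We use special cases of two classical theorems.

- *Assouad's embedding theorem* [10]. For some $n$, there is a continuous $\gamma_0:[0,1]\to\mathbb R^n$ with $\gamma_0(0)=0$ and $\|\gamma_0(s)-\gamma_0(t)\|\ge|s-t|^{1/4}$.
- *Whitney's extension theorem* [11]. If $K\subseteq\mathbb R^m$ is compact and $\phi:K\to\mathbb R$ satisfies $|\phi(y)-\phi(y')|\le C\|y-y'\|^\beta$ with $\beta>2$, then $\phi$ has a $C^2$ extension to $\mathbb R^m$.

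**Step 1: The support.** Let $m=n+2$ and $\gamma(t):=(0,\ \tau t,\ \gamma_0(t)-t\gamma_0(1))\in\mathbb R^m$. Then $\|\gamma(s)-\gamma(t)\|\ge\tau|s-t|$. Since $\gamma_0$ is a linear function of $\gamma$, we also have $\|\gamma(s)-\gamma(t)\|\ge c|s-t|^{1/4}$ for some $c>0$.

Let $r(t)\le1/6$ be the distance from $t$ to the middle-thirds Cantor set. Let $K_t$ be the closed ball with center $\gamma(t)$ and radius $r(t)$. Define
$$K:=\bigcup_{t\in[0,1]}K_t,\qquad\mathcal Z:=\bigcup_{t\in[0,1]}K_t\times K_t .$$
Both sets are continuous images of compact convex sets, so they are compact and path-connected. Since $r>0$ on a dense set, $\mathcal Z$ is regularly closed. We give it the uniform distribution.

**Step 2: The function $\phi$.** Let $\kappa$ be the Cantor function, which is Hölder with exponent $\log2/\log3$. If $\kappa(s)\ne\kappa(t)$, a point of the Cantor set lies between $s$ and $t$, so
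$$r(s)+r(t)\le|s-t|\le\tfrac12\|\gamma(s)-\gamma(t)\|.$$
The balls $K_s$ and $K_t$ are then at distance at least $\frac c2|s-t|^{1/4}$. Setting $\phi:=\kappa(t)$ on $K_t$ therefore defines a function on $K$ that satisfies Whitney's condition with $\beta=4\log2/\log3>2$. Extend it to a $C^2$ function on $\mathbb R^m$. By construction, $\phi(y)=\phi(y')$ on $\mathcal Z$.

**Step 3: Extrapolation fails.** Take $\mathcal Z^{\rm test}=\mathbb R^{2m}$, $f=F$, $\hat g=G$ and
$$\hat f(y,y')=\big(P(y),\ P(y'),\ \phi(y)-\phi(y')\big).$$
Both decoders are additive and $C^2$, have left inverse $G$, and have injective block decoders. Reconstruction is exact and $\hat{\mathcal Z}=\mathcal Z$. Yet at $(\gamma(1),\gamma(0))\in\mathrm{CPE}(\hat{\mathcal Z})$, the last coordinate of $\hat f$ is $1$. This output is not in $f(\mathcal Z^{\rm test})$, so the conclusion of Corollary 3 fails, and with it (1).

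**Step 4: Global disentanglement fails.** On the same support, now take $\hat f=F$, $\hat g=G$ and
$$f(y,y')=\big(P(\rho(y)),\ P(y'),\ \phi(y)-\phi(y')\big).$$
The level sets of $\kappa$ have length at most $1/3$. So on a level set of $\phi|_K$, the coordinate $y_2$ varies by at most $\tau/3+1/3<\tau$. The immersion $(\rho,\phi)$ is therefore injective on the compact set $K$, and hence is an embedding on some open $U\supseteq K$.

Set $\mathcal Z^{\rm test}=U\times\mathbb R^m$. The block decoders of $f$ are injective. The triple $(y',\rho(y),\phi(y))$ is a $C^2$ function of $f(y,y')$, so $f$ has a $C^2$ inverse by (E). Reconstruction is exact, with $u(y,y')=(\rho(y),y')$.

The points $(\gamma(0),\gamma(0))$ and $(\gamma(1),\gamma(1))$ of $\mathcal Z$ differ in both blocks. Their codes have the same first block, because $\rho(\gamma(0))=\rho(\gamma(1))$. So neither block of $v$ is a function of the first learned block.

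**Example 3 (The block-wise maps can be discontinuous).** Let $y\in\mathbb R^2$ and $y'\in\mathbb R$, and put
$$\mathcal Z^{\rm test}=\Big\{-1<y_2<\tau,\ \big|y'-\tfrac1{\tau-y_2}\big|<2\Big\},\qquad\mathcal Z=\Big\{0\le y_2<\tau,\ \big|y'-\tfrac1{\tau-y_2}\big|\le1\Big\}.$$
The set $\mathcal Z$ is regularly closed. It is diffeomorphic to a convex set, so it is connected by smooth paths. Take any law with support $\mathcal Z$, and let $\hat f=F$, $\hat g=G$ and
$$f(y,y')=\big(P(\rho(y)),\ P(y'),\ \min(y_2,0)^3\big).$$
The map $\theta\mapsto(\cos\theta,\sin\theta,\min(\theta,0)^3)$ is injective on $[-1,\tau)$, so $f$ and its block decoders are injective.

Suppose $f(z^k)\to f(z)$ with $z^k,z\in\mathcal Z^{\rm test}$. Then the coordinates $y_1$ and $y'$ of $z^k$ converge to those of $z$. Boundedness of $y'$ keeps $y_2$ away from $\tau$, so $y_2$ converges as well, by the same injectivity. Thus $f^{-1}$ is continuous, and it is $C^2$ by (E).

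Reconstruction is exact, so the first part of Theorem 2 applies. But the first block-wise map is the inverse of $\rho:\mathbb R\times[0,\tau)\to\mathbb R^2\setminus\{0\}$, which is discontinuous along the positive horizontal axis.
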